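# Sharp Thresholds for Rare-Event Estimation by $K$-Nearest-Neighbor Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far into the tail $K$-nearest neighbor resampling can evaluate a policy. The data are $n$ episodes of length $T$ generated under a different policy, and the target is the probability, roughly $e^{-TI(a)}$, that the average reward exceeds a level $a$. The answer depends on whether a simulated path may use a recorded transition twice. If it may not, the relative error vanishes for probabilities down to $n^{-d_1/(d_1+d_2)}K^{-T}$, where $d_1$ and $d_2$ are the state and action dimensions. Beyond this exponential scale the estimate is zero. Two neighbors therefore suffice to estimate probabilities smaller than every power of $1/n$. If reuse is allowed, the method breaks down at a strictly lower level, which we also identify. Above that level it overestimates the risk by an exponential factor, with probability bounded away from zero. For unequal neighbor weights, the two thresholds are governed by the Shannon entropy and the min-entropy of the weights, respectively. The proofs rest on a procedure for revealing episodic data that remains accurate on exponentially rare events.

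## 1 Introduction

Off-policy evaluation (OPE) assesses a target policy from data collected under a behavior policy. In many control problems the quantity of interest is a small probability, such as that of a long run of high costs. Such an event may be absent from the data. A simulator that splices recorded transitions can still produce it, since an extreme path can consist of ordinary steps.

Giegrich, Oomen and Reisinger [9] introduced a simulator of this kind, $K$-nearest neighbor resampling (KNNR). At each step it picks one of the $K$ recorded transitions closest to the current state and target action. They prove consistency for a fixed horizon and $K\to\infty$, and point out that the method extends to path-dependent risk measures. In two experiments they also forbid a path to use a transition twice, and report that this lowers the bias and leaves consistency unaffected.

In this paper, we ask how rare an event the resampler can estimate with small *relative* error. An additive guarantee says nothing here, because the probability can be far below any polynomial error bound. Two effects compete. The resampled paths branch $K$ ways at each step, so there are exponentially many of them. But they run through one finite data set, so they merge and form loops. We show that branching determines the answer when reuse is forbidden, and loops determine it when reuse is allowed. Table 1 summarizes the results.

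| Method | Relative error vanishes if | Beyond the threshold |
|---|---|---|
| $N$ independent rollouts of the target policy | $I(a)<\gamma$ | estimate is zero |
| KNNR with reuse (Theorem 2) | $I(a)<J(a)+\gamma$ | exponentially too large, with non-vanishing probability |
| KNNR without reuse (Theorem 1) | $I(a)<\log K+\gamma$ | estimate is zero |

*Table 1: Thresholds for uniform weights and $0<\gamma<\infty$. Here $N=n^{d_1/(d_1+d_2)}$, $\gamma=\lim(\log N)/T$, and $J<\log K$ is defined in (2).*

**Contributions**

1. We find the exact threshold for resampling without reuse (Theorem 1). Below it, the resampler also reproduces conditional expectations given the rare event.
2. We find the exact threshold for resampling with reuse and show that it is strictly lower (Theorem 2).
3. We identify the worst scenario the resampler can generate and the limit of its risk-sensitive value (Corollary 1). We also show that both thresholds disappear when $K$ grows slowly (Corollary 2).
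4. We treat the dependence within episodes directly, with neighbors pooled over all time steps and without sample splitting (Lemma 2).

**Related Work.** The closest work is [9]. Its algorithm is related to the nearest neighbor bootstrap of Lall and Sharma [12], which is the case of a single action. That bootstrap and its relatives are used to simulate rainfall and heat waves more extreme than any on record [4, 5, 14]. Practitioners know that a small $K$ can cause the same few days to be resampled repeatedly [5]. The evidence for such extrapolation is mainly numerical, and we know of no earlier theorem on its range. Existing theory for fixed $K$ [1, 7, 16] and for nearest neighbor value estimation [18] concerns additive errors of means.

For independent samples, sample-size thresholds of the present kind are known [6, 17]. On a tree with independent weights, comparing a rate with $\log K$ is the classical criterion of Kahane and Peyrière [11] and Biggins [2], and it produces the freezing transition of Derrida and Spohn [8]. We borrow the truncated second moment method from that literature. Revealing a random digraph along a walk, and showing that small neighborhoods contain at most one cycle, are techniques used in [3]. The non-vanishing influence of short cycles has a precedent in [13]. Our graph is geometric, its edges are dependent, and a path may be much longer than the depth to which the graph resembles a tree.

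## 2 Description of the Algorithms

**Notation.** The constants $C,c>0$ may change from line to line. They depend on the model and on fixed parameters, but not on $n$. Inequalities are asserted for large $n$. We write $B(z,\rho)$ for a closed Euclidean ball.

**Setting.** Let $\mathcal X=[0,1]^{d_1}$ with $d_1\ge1$. The action space $\mathcal U$ is either $[0,1]^{d_2}$ or a finite subset of a Euclidean space, in which case $d_2=0$. Put $\mathcal Z=\mathcal X\times\mathcal U$ and $d=d_1+d_2$. Densities and volumes refer to the uniform probability measures on these spaces.

The data consist of $n$ independent episodes. In episode $i$, $X_{i,0}\sim\nu$, and for $0\le t<T$,
$$U_{i,t}\sim b(\cdot\mid X_{i,t}),\quad Z_{i,t}=(X_{i,t},U_{i,t}),\quad X_{i,t+1}\sim p(\cdot\mid Z_{i,t}),\quad R_{i,t}=r(Z_{i,t})+\epsilon_{i,t}.$$
A *transition* is an index $v=(i,t)$. Its location is $Z_v$ and its successor is $X'_v=X_{i,t+1}$.

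The target policy is a map $u:\mathcal X\to\mathcal U$. Put $q(x)=(x,u(x))$ and $f=r\circ q$. The target system has law $\mathbb P_0$, with $Y_0\sim\nu$, $Y_{s+1}\sim p(\cdot\mid q(Y_s))$ and rewards $\xi_s=f(Y_s)+\epsilon_s$. We wish to estimate
$$\pi_T(a)=\mathbb P_0(S_T\ge aT),\qquad S_T=\sum_{s<T}\xi_s .$$
Lower tails are covered by changing the sign of the rewards.

**$K$-Nearest Neighbor Resampling.** Fix weights $w_1\ge\dots\ge w_K>0$ with sum one. The choice in [9] is $w_k=1/K$, and the choice in [12] is $w_k\propto1/k$.

> **Algorithm KNNR.** Draw $Y_0\sim\nu$. For $s=0,\dots,T-1$:
> 1. Draw a rank $\kappa_s\sim w$.
> 2. Let $v_s$ be the transition whose location is the $\kappa_s$-th nearest to $q(Y_s)$, breaking ties by index.
> 3. Set $Y_{s+1}=X'_{v_s}$.
>
> Output the states $Y=(Y_0,\dots,Y_T)$ and the return $\hat S=\sum_{s<T}R_{v_s}$.

**Algorithm KNNR°** is the same, except that $v_0,\dots,v_{s-1}$ are excluded in step 2. For either algorithm, $\hat{\mathbb P}$ and $\hat{\mathbb E}$ denote probability and expectation given the data, and $\hat\pi_T(a)=\hat{\mathbb P}(\hat S\ge aT)$.

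**Remark 1.** The frequency among $l$ resampled paths has conditional relative variance at most $1/(l\hat\pi_T(a))$. Making this small costs computation and no further data, so we study $\hat\pi_T(a)$ itself.

## 3 Tail consistency of $K$-nearest neighbor resampling

We first state the assumptions and the main results. We then describe the three steps of the proof, leaving the details to Section 5.

**Assumption 1.**

1. The densities $\nu,b,p$ take values in $[1/C_0,C_0]$. The functions $r$ and $p(y\mid\cdot)$ are Lipschitz, uniformly in $y$.
2. The noise variables are bounded, iid, and independent of states and actions. For $X$ uniform on $\mathcal X$, the distribution function of $f(X)+\epsilon$ is Hölder continuous with some exponent $\alpha>0$.
3. The policy $u$ is Lipschitz on each of finitely many disjoint open sets, whose union $\mathcal X^\circ$ has full measure.
4. $K\ge2$ and $w$ are fixed. The horizon satisfies $T\to\infty$ and $\log T=o(\log n)$. With $N=n^{d_1/d}$, the limit $\gamma=\lim(\log N)/T\in[0,\infty]$ exists.

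The Hölder condition holds, for example, if $\epsilon$ has a bounded density. The number $N$ is roughly the number of transitions close enough to the graph of $u$ ever to be selected.

Let $r_*=\operatorname{ess\,sup}(f(X)+\epsilon)$ and $\Lambda(\theta)=\lim_t t^{-1}\log\mathbb E_0e^{\theta S_t}$. By Lemma 1 below, each $a\in(\Lambda'(0),r_*)$ equals $\Lambda'(\theta_a)$ for a unique $\theta_a>0$. We fix such an $a$. Its rate is $I(a)=\theta_aa-\Lambda(\theta_a)$.

Define the entropies $H=-\sum_kw_k\log w_k$ and $H_\infty=-\log w_1$. Let $\theta_w>0$ be the solution of
$$\theta_wr_*-\Lambda(\theta_w)=H_\infty, \tag{1}$$
let $a_w=\Lambda'(\theta_w)$, and put
$$J(a)=\begin{cases}I(a),&a\le a_w,\\ \theta_wa-\Lambda(\theta_w),&a\ge a_w.\end{cases}\tag{2}$$
Thus $J$ follows $I$ and then continues along its tangent through the point $(r_*,H_\infty)$. In particular, $J(a)<H_\infty\le H$.

We call an algorithm *tail consistent at $a$* if there is $c>0$ such that, for every sequence of measurable functions $g_n:\mathcal X^{T+1}\to[0,1]$,
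$$\hat{\mathbb E}[g_n(Y);\hat S\ge aT]-\mathbb E_0[g_n(Y);S_T\ge aT]=O_{\mathbb P}(n^{-c})\,\pi_T(a).$$
Taking $g_n=1$ gives $\hat\pi_T(a)/\pi_T(a)\to1$ in probability. General $g_n$ give conditional expectations on the rare event.

**Theorem 1 (no reuse).** *Under Assumption 1, the following hold for KNNR°.*

1. *If $I(a)<H+\gamma$, it is tail consistent at $a$.*
2. *If $I(a)>H+\gamma$, then $\hat\pi_T(a)/\pi_T(a)\to0$ in probability. If $I(a)>\log K+\gamma$, then $\mathbb P(\hat\pi_T(a)=0)\to1$.*

**Theorem 2 (reuse).** *Under Assumption 1, the following hold for KNNR.*

1. *If $a<a_w$ or $I(a)<J(a)+\gamma$, it is tail consistent at $a$.*
2. *If $I(a)>J(a)+\gamma$, there is $c>0$ with $\liminf_n\mathbb P\big(\hat\pi_T(a)\ge e^{cT}\pi_T(a)\big)>0$.*

Since $J<H$, the second threshold is strictly lower than the first whenever $\gamma<\infty$.

**Corollary 1.** *Let the weights be uniform, let $\gamma<\infty$, and let $a_c>\Lambda'(0)$ solve $I(a_c)=\log K+\gamma$. For KNNR°, the $\hat{\mathbb P}$-essential supremum of $\hat S/T$ tends to $a_c$ in probability. Moreover, for $\theta>0$,*
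$$\frac1T\log\hat{\mathbb E}e^{\theta\hat S}\ \xrightarrow{\ \mathbb P\ }\ \begin{cases}\Lambda(\theta),&\theta\le\theta_{a_c},\\ \theta a_c-\log K-\gamma,&\theta\ge\theta_{a_c}.\end{cases}$$

**Corollary 2.** *Replace the fixed $K$ by $K_n\to\infty$ with $\log K_n=o(\log n)$, and use uniform weights. Then both algorithms are tail consistent at every $a\in(\Lambda'(0),r_*)$.*

### 3.1 Exploring episodic data

The first step is to reveal the data gradually, while keeping track of a change of measure. We use the following standard facts, discussed in Appendix A.

**Lemma 1.** *For every $\theta$ there is a function $\varphi$, bounded above and away from zero, such that*
$$D_s=e^{\theta\xi_s-\Lambda(\theta)}\varphi(Y_{s+1})/\varphi(Y_s)$$
*has conditional mean one given $Y_s$ under $\mathbb P_0$. Let $W=\prod_{s<T}D_s$ and $d\mathbb P_\theta=W\,d\mathbb P_0$. Then:*

1. *$\Lambda$ is analytic, $\Lambda''>0$, and $\Lambda'(\infty)=r_*$. The function $\theta r_*-\Lambda(\theta)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$, and $I(a)\to\infty$ as $a\uparrow r_*$.*
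2. *$S_T/T\to\Lambda'(\theta)$ in $\mathbb P_\theta$-probability, uniformly in the initial state. Also, $\mathbb P_\theta(|S_T-aT|\le\Delta)\le C\Delta^\alpha$ for all $\Delta>0$.*
3. *$cT^{-1/2}e^{-TI(a)}\le\pi_T(a)\le Ce^{-TI(a)}$.*

Put
$$\rho=\Big(\frac{(T+K)\log^2n}{n}\Big)^{1/d},\qquad M=T(T+K)\log^3n,\qquad\eta=n^{-1/(2d)}.$$
Let $\mathcal G$ be the event that, for every $z\in\mathcal Z$, the ball $B(z,\rho)$ contains at least $K+T$ locations and $B(z,2\rho)$ contains at most $M$. Chernoff's bound, applied for each $t$ on a $\rho/2$-net, gives
$$\mathbb P(\mathcal G^c)\le\exp(-cT\log^2n).\tag{3}$$
Note that $M=n^{o(1)}$ and $\rho^{d_1}=N^{-1+o(1)}$. By Assumption 1.3, we can fix $O(\rho^{-d_1})\le N$ *centers* $x_j\in\mathcal X^\circ$ such that the balls $B(q(x_j),\rho)$ cover $q(\mathcal X^\circ)$.

An *exploration* maintains a list of states, which initially holds at most $T+1$ deterministic entries. It makes at most $m$ moves, where $T\le m\le n^{1/(10d)}$. Each move is chosen from the history, which may include randomization independent of the data. There are three kinds of move.

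- A *search* reveals the indices and locations of all transitions in a ball of radius $\rho$ or $2\rho$ centered in $\mathcal Z$. These transitions are then *found*.
- An *opening* of a found, unopened transition $v$ reveals $(X'_v,\epsilon_v)$ and appends $X'_v$ to the list. It comes with a *reference point* $z\in\mathcal Z$, chosen from the history, with $|z-Z_v|\le2\rho$.
- A *draw* appends an independent sample from $\nu$.

The exploration *halts* if a search contradicts $\mathcal G$. A state $X_{i,t}$ is *known* once a search or an opening has revealed it. A *collision* occurs when an appended state lies within $10\rho$ of an earlier entry. We count two types of *accident*.

- **Type (a).** A search reveals a new state of an episode that already has a known state. Each such state counts once. If one search reveals several states of a new episode, all but one count.
- **Type (b).** A collision is caused by a draw, or by an opening whose successor was not yet known.

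Let $A=A_a+A_b$ be the total number of accidents.

Finally, an opening may carry a *multiplier* $D(X'_v,\epsilon_v)$. Here $D$ is chosen from the history, takes values in $[0,C]$, and has mean at most one under $p(y\mid z)\,dy\otimes\mathrm{law}(\epsilon)$. A randomization may carry any nonnegative multiplier with conditional mean at most one. Let $\Pi$ be the product of all multipliers, with $\Pi=0$ if the exploration halts.

**Lemma 2.** *For every exploration:*

1. *The number of collisions is at most $A$.*
2. *Each move causes an accident with conditional probability at most $mN^{-1+o(1)}$. Before the first accident, the conditional law of $(X'_v,\epsilon_v)$ at an opening is at most $(1+\eta)\,p(y\mid z)\,dy\otimes\mathrm{law}(\epsilon)$.*
3. *If $\Gamma\ge1$ and $\Gamma m^2\le N^{1-\delta}$ for a fixed $\delta>0$, then $\mathbb E[\Pi\,\Gamma^A]\le2$.*

Part 3 says that each accident costs a factor of almost $1/N$, even after an exponential change of measure.

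### 3.2 Paths without accidents

To explore a resampled path, draw $Y_0$ and search $B(q(x),\rho)$ immediately after each state $x$ is appended. At step $s$, select $v_s$. If it is unopened, open it with reference point $q(Y_s)$. This takes at most $2T+2$ moves.

Let $\omega$ record the states $Y_s$, the noises $\epsilon_s=\epsilon_{v_s}$ and the ranks $\kappa_s$. We regard $\xi_s$, $S_T$, $D_s$ and $W$ as functions of $\omega$. Under $\mathbb P_\theta$ we adjoin independent ranks with law $w$. The opening at step $s$ carries the multiplier $D_s$.

Unless the exploration halts, every selected transition lies within $\rho$ of its query $q(Y_s)$. Hence
$$|\hat S-S_T(\omega)|\le\Delta:=CT\rho.\tag{4}$$
Let $\Omega_0$ be the event that there is no accident and no halt. On $\Omega_0$ the searched balls are disjoint, so no transition is reused and the two algorithms agree. The second step shows that these paths reproduce the tilted law. Write $I_\theta=\theta\Lambda'(\theta)-\Lambda(\theta)$.

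**Proposition 1.** *Fix $\theta>0$.*

1. *If $I_\theta<H+\gamma$, then uniformly over measurable $g$ with values in $[0,1]$,*
$$\mathbb E\big|\hat{\mathbb E}[Wg(\omega);\Omega_0]-\mathbb E_\theta g\big|\le n^{-c}.$$
2. *If $I_\theta<H$, then for each $\delta>0$ there is $c_1>0$ with the following property. Let $x\in\mathcal X$, let $\Phi$ be a set of at most $T$ states, and let $cT\le T'\le T$. Start KNNR from $Y_0=x$ with $\kappa_0=1$. With probability at least $c_1$ over the data, it has probability at least $e^{-T'(I_\theta+\delta)}$ of satisfying all of the following:*
   - *its first $T'$ rewards sum to at least $T'(\Lambda'(\theta)-\delta)$;*
   - *the corresponding transitions lie within $\rho$ of their queries;*
   - *$Y_1,\dots,Y_{T'}$ are farther than $10\rho$ from $\Phi$.*

### 3.3 Paths with accidents

The third step bounds the remaining paths. Only here do the two algorithms differ. A path circling a loop of high reward gains a factor of up to $e^{\theta r_*-\Lambda(\theta)}$ in weight per step, and pays only the probability of choosing the right neighbor. Equation (1) is the balance between these two factors.

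**Proposition 2.** *Fix $\theta>0$ and $\delta>0$. There are events $\mathcal G'\subset\mathcal G$ with $\mathbb P(\mathcal G')\to1$ such that*
$$\mathbb E\big[1_{\mathcal G'}\hat{\mathbb E}[W;A\ge1]\big]\le N^{-1+\delta}.$$
*This holds for KNNR° for every $\theta$, and for KNNR if $\theta<\theta_w$.*

## 4 Examples

We evaluate the thresholds in two cases. The numbers below come from the formulas, not from simulation.

**Uniform Rewards over Long Horizons.** Let $r=0$, let $\epsilon$ be uniform on $[0,1]$, and let $\gamma=0$. Then $\Lambda(\theta)=\log((e^\theta-1)/\theta)$, and (1) becomes $\theta_w/(1-e^{-\theta_w})=1/w_1$. The critical rate is $H$ without reuse. With reuse it is $I(a_w)=H_\infty-1+\theta_w/(e^{\theta_w}-1)$.

| Weights | $K$ | Critical rate with reuse | Critical rate without reuse |
|---|---|---|---|
| $1/K$ | 5 | 0.64 | 1.61 |
| $1/K$ | 10 | 1.30 | 2.30 |
| $\propto1/k$ | 5 | 0.15 | 1.43 |
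| $\propto1/k$ | 10 | 0.26 | 1.99 |

For $w_k\propto1/k$ and large $K$, we have $H\sim\frac12\log K$ but $H_\infty\sim\log\log K$. These weights are therefore especially vulnerable to loops.

**Comparison with On-Policy Data.** Let $T\sim\tau\log n$ and use uniform weights. KNNR° reaches probabilities $n^{-\beta}$ for every $\beta<d_1/d+\tau\log K$. The empirical frequency among $n$ episodes of the target policy itself reaches only $\beta<1$. Resampling off-policy data thus goes further exactly when $\tau\log K>d_2/d$.

## 5 Proofs

### 5.1 Proof of Lemma 2

Let $\mathcal R$ be the union of the balls searched so far, so that $\operatorname{vol}\mathcal R\le Cm\rho^d=o(1/T)$. Each move is determined by the history and reveals a separate function of each episode. By induction, the episodes are conditionally independent given the history. Each has its original law, conditioned on its revealed coordinates and on $Z_{i,t}\notin\mathcal R$ for its unfound transitions.

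*Searches.* Suppose $X_{i,t}$ is unknown and $t<T$. Given the history and all other coordinates, $Z_{i,t}$ has density at most $2C_0^6$. Any $j$ specified unknown coordinates therefore fall in the searched ball with probability at most $(C\rho^d)^j$. So an episode yields at least $j$ new states with probability at most $\chi^j$, where $\chi=CT\rho^d=n^{-1+o(1)}$.

At most $mM$ episodes have a known state. Let $A'$ be the number of accidents in this search. Then $\mathbb P(A'\ge1\mid\text{history})\le mM\chi+n\chi^2$. For $1\le\Gamma'\le1/(2\chi)$,
$$\mathbb E[\Gamma'^{A'}\mid\text{history}]\le(1+2\Gamma'\chi)^{mM}(1+2\Gamma'\chi^2)^n\le\exp(\Gamma'mn^{-1+o(1)}).\tag{5}$$

*Gaps.* The *gap* of an opening of $(i,t)$ is the number $k$ of unknown states between $X_{i,t}$ and the next known state of that episode. We set $k=\infty$ if there is no later known state.

Suppose $k<\infty$. The next known state was revealed by a search, because the transition preceding it is unopened. It is not the earliest state of its episode revealed by a search, because such a state exists at or before time $t$. There are exactly $A_a$ states that are revealed by a search and are not the earliest such in their episode. Each of them, together with $k$, determines the opening. Hence
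$$\text{for each finite }k,\text{ at most }A_a\text{ openings have gap }k.\tag{6}$$
A collision that is not an accident comes from an opening with gap $0$. This proves part 1. Applied up to the current move, (6) also shows that all gaps are infinite before the first accident.

*Openings.* The noise $\epsilon_v$ is independent of the history and of $X'_v$. Let $1\le k<\infty$, let $x'$ be the next known state, and let $p_k$ be the $k$-step state density under the behavior policy. The conditional density of $X'_v$ is proportional to $p(y\mid Z_v)G(y)$. Here $G(y)\le p_k(x'\mid y)$ is the density of reaching $x'$ from $y$ while avoiding $\mathcal R$. A union bound over the intermediate times gives
$$\int p(y\mid Z_v)\big(p_k(x'\mid y)-G(y)\big)\,dy\le CT\operatorname{vol}\mathcal R .$$
We have $p_k\ge1/C_0$. By Doeblin's coupling, $p_k(x'\mid y)/p_k(x'\mid y')\le c_k:=1+C\beta^k$ for some $\beta<1$. Also $p(y\mid Z_v)\le(1+C\rho)p(y\mid z)$. Since $\rho+Tm\rho^d=o(\eta)$, the conditional density is at most
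$$(1+\eta)\,c_k\,p(y\mid z).\tag{7}$$
For $k=\infty$ the same argument applies with $p_\infty=1$ and $c_\infty=1$. The list has at most $3m$ entries, so an accident of type (b) has conditional probability at most $Cm\rho^{d_1}$. This proves part 2.

*The exponential bound.* Enlarge the constant in $c_k$ so that all opening multipliers are at most $c_0$, and let $C_*=\prod_{0\le k<\infty}c_k<\infty$. Consider the running value of
$$\Pi\,(C_*\Gamma)^{A_a}\,\Gamma^{A_b}\Big/\prod_{\text{openings}}c_{\text{gap}} .$$
By (5) and (7), each move multiplies it by a factor with conditional mean at most $\exp(\eta+\Gamma mN^{-1+o(1)})$. Randomizations do not increase its mean. Its final expectation is therefore at most $\exp(m\eta+\Gamma m^2N^{-1+o(1)})\le2$. By (6), its final value is at least $\Pi\,\Gamma^A$. ∎

### 5.2 Proof of Proposition 1

*First moment.* Let $\mu(\cdot)=\mathbb E\hat{\mathbb E}[W;\ \omega\in\cdot\,,\ \Omega_0]$. Lemma 2.2 gives $\mu\le(1+\eta)^T\mathbb P_\theta$.

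For a lower bound on the mass, note that a probability measure dominated by $1+\eta$ times another is within $\eta$ of it in total variation. So before the first accident, each move satisfies
$$\mathbb E[\text{multiplier};\ \text{no accident}\mid\text{history}]\ge1-n^{-c},$$
where searches and draws have multiplier one. Halting removes mass at most $e^{CT}\mathbb P(\mathcal G^c)$, which is negligible by (3). Since $T=n^{o(1)}$, the mass of $\mu$ is at least $1-n^{-c}$. Consequently,
$$\|\mu-\mathbb P_\theta\|_{\mathrm{TV}}\le n^{-c}.\tag{8}$$

*Truncation.* Define
$$L(s,t)=\sum_{s\le j<t}\log(w_{\kappa_j}D_j),\qquad\psi(\lambda)=\Lambda((1+\lambda)\theta)-(1+\lambda)\Lambda(\theta)+\log\sum_kw_k^{1+\lambda}.$$
Lemma 1, applied at $\theta$ and at $(1+\lambda)\theta$, gives
$$\mathbb E_\theta e^{\lambda L(s,t)}\le Ce^{(t-s)\psi(\lambda)}.\tag{9}$$
Here $\psi(0)=0$ and $\psi'(0)=I_\theta-H<\gamma$. We can therefore fix $\lambda>0$ and $\zeta\in(0,1/2)$ such that
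$$T\max(\psi(\lambda),0)\le\lambda(1-2\zeta)\log N.$$
If $I_\theta<H$, we choose $\lambda$ with $\psi(\lambda)<0$.

Let $\mathcal T$ be the event that $L(s,t)\le(1-\zeta)\log N$ for all $0\le s\le t\le T$. By (9), $\mathbb P_\theta(\mathcal T^c)\le CT^2N^{-\lambda\zeta}\le n^{-c}$. Put
$$V=\hat{\mathbb E}[Wg;\ \Omega_0\cap\mathcal T].$$
By (8), $\mathbb EV=\mathbb E_\theta g+O(n^{-c})$, and the part removed by $\mathcal T$ has expectation $O(n^{-c})$. It remains to prove $\mathbb EV^2\le(\mathbb E_\theta g)^2+n^{-c}$.

*Second moment.* Write $V^2$ as an expectation over two paths $\omega,\omega'$ that are independent given the data. Explore $\omega$, and continue only if it lies in $\Omega_0\cap\mathcal T$. Then explore $\omega'$ by the KNNR rule, within the same exploration. Abandon $\omega'$ if it selects a transition that it has itself opened, since it then contributes nothing to $V^2$. Let $A$ count the accidents of this joint exploration. By Lemma 2.2, the event $A=0$ contributes at most $(1+\eta)^{2T}(\mathbb E_\theta g)^2$.

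A *run* is a maximal sequence of consecutive steps at which $\omega'$ selects transitions opened by $\omega$. The draw or opening just before a run is a collision. So there are at most $A$ runs.

The states of $\omega$ are more than $10\rho$ apart. A run that enters at $v_j$ can therefore continue only through $v_{j+1},v_{j+2},\dots$, and only by repeating the ranks $\kappa_{j+1},\kappa_{j+2},\dots$. It reveals no new data. Let $F$ be the product of the factors $D'_s$ along the run. The first factor is bounded, and the later ones equal $D_{j+1},D_{j+2},\dots$. Hence, given the history at entry,
$$\mathbb E[F\mid\text{history}]\le C\sum_{t=j+1}^Te^{L(j+1,t)}\le B:=CTN^{1-\zeta}.\tag{10}$$
Give each run the multiplier $F/B$. Then $WW'\le\Pi B^A$ on all contributing pairs. With $\Gamma=N^{1-\zeta/2}\ge B$, Lemma 2.3 shows that the event $A\ge1$ contributes at most
$$(B/\Gamma)\,\mathbb E[\Pi\,\Gamma^A]\le2B/\Gamma\le n^{-c}.$$
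This proves part 1.

*A fixed starting point.* For part 2, use horizon $T'$, start the list with $\Phi\cup\{x\}$, and fix $Y_0=x$ and $\kappa_0=1$. The estimates (8)–(10) hold uniformly in $x$ and $\Phi$.

Since $\psi(\lambda)<0$, summing the Chernoff bounds from (9) gives $C_1,\delta_1>0$ such that
$$L(0,t)\le C_1-\delta_1t\quad\text{for all }t\le T'$$
with $\mathbb P_\theta$-probability at least $7/8$. Let $g$ be the indicator that this holds and that $|S_{T'}-T'\Lambda'(\theta)|\le\delta'T'$, where $\delta'=\delta/(2+2\theta)$. Then $\mathbb EV\ge1/2$.

In the second moment, $\omega'$ now begins with one extra run, which is not preceded by a collision. Its factor has conditional mean at most $C\sum_{t\ge1}e^{L(1,t)}\le C_2$, so we give it the multiplier $F/C_2$. Lemma 2.3 yields $\mathbb EV^2\le2C_2$. The Paley–Zygmund inequality then gives $\mathbb P(V\ge1/4)\ge c_1>0$.

On the paths counted by $V$ we have $W\le Ce^{T'(I_\theta+\theta\delta')}$. When $V\ge1/4$, these paths therefore have total probability at least $e^{-T'(I_\theta+\delta)}$. By (4) and the definition of $\Omega_0$, they have the three required properties. ∎

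### 5.3 Proof of Proposition 2

For KNNR° every step is an opening, so $W=\Pi$ on $\mathcal G$. The claim follows from Lemma 2.3 with $\Gamma=N^{1-\delta/2}$. For KNNR we must exclude tangles of short loops. Let $\ell_0=\lfloor\log n/(20d\log K)\rfloor$.

**Lemma 3.** *With probability tending to one, $\mathcal G$ holds together with the following property. For all $x\in\mathcal X^\circ$, all $1\le\ell\le\ell_0$ and all transitions $v$, at most $K+1$ rank sequences of length $\ell$ lead KNNR from $Y_0=x$ to $v_{\ell-1}=v$.*

*Proof.* Fix a center $x_j$ and start the list with it. Search $B(q(x_j),2\rho)$ and open all transitions found. These are the *roots*, and they have depth zero.

Now process the opened transitions $v$ of depth less than $\ell_0-1$, in the order of opening. To process $v$, search $B(q(X'_v),\rho)$, draw edges from $v$ to the $K$ nearest neighbors of $q(X'_v)$, and open those that are unopened. Edges to newly opened transitions are *tree edges*. On $\mathcal G$, every KNNR path of at most $\ell_0$ steps with $q(Y_0)\in B(q(x_j),\rho)$ is a walk from a root in this graph.

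The exploration has at most $n^{1/(10d)}\le N^{1/10}$ moves. Lemma 2.3, with unit multipliers and $\Gamma=N^{2/3}$, gives $\mathbb P(\mathcal G,\ A\ge2)\le2N^{-4/3}$. A union bound over the centers shows that, with probability tending to one, each of these explorations has at most one collision.

If $v\to y$ is not a tree edge, then $y$ was opened from a state listed before $X'_v$. That state is within $3\rho$ of $X'_v$, so $X'_v$ is a collision. All non-tree edges therefore leave one transition $v^*$.

A cycle consists of an edge from $v^*$ to one of its ancestors, possibly $v^*$ itself, followed by the tree path back to $v^*$. These ancestors were opened from distinct entries listed before $X'_{v^*}$. Those entries are more than $10\rho$ apart, so at most one ancestor lies within $\rho$ of $q(X'_{v^*})$. Hence there is at most one cycle.

A walk from a root to $v$ is either the tree path, or it consists of the tree path to $v^*$, some turns around the cycle, a last non-tree edge, and a tree path to $v$. There are at most $K$ choices for the last non-tree edge. The length of the walk then determines the number of turns. ∎

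Let $\mathcal G'$ be the event in Lemma 3. Now call a maximal sequence of consecutive steps at already opened transitions a *run*. As before, each run is preceded by a collision and reveals no new data.

At most $T$ transitions are open. Splitting a run into blocks of length at most $\ell_0$ shows that, on $\mathcal G'$, it lasts at least $\ell$ steps beyond its first with conditional probability at most
$$((K+1)T)^{\lceil\ell/\ell_0\rceil}w_1^\ell.$$
The ratios of $\varphi$ telescope, so a run of $\ell+1$ steps has factor $F\le Ce^{\ell(\theta r_*-\Lambda(\theta))}$. Thus, on $\mathcal G'$,
$$\mathbb E[F\mid\text{history}]\le C(K+1)T\sum_{\ell\ge0}\Big[((K+1)T)^{1/\ell_0}\,w_1e^{\theta r_*-\Lambda(\theta)}\Big]^\ell.\tag{11}$$
For $\theta<\theta_w$, the bracket converges to a number less than one, by (1) and $\log T=o(\log n)$. So the right side is at most $B:=CT$.

The left side of (11) is a function of the history. Give the run the multiplier $F/B$ if that function is at most $B$, and zero otherwise. Then $W\le\Pi B^A$ on $\mathcal G'$. Lemma 2.3 with $\Gamma=N^{1-\delta/2}$ bounds the expectation in Proposition 2 by $2B/\Gamma\le N^{-1+\delta}$. ∎

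### 5.4 Tail consistency

*Proof of Theorems 1.1 and 2.1.* In both cases $I(a)<H+\gamma$, because $J<H$. Take $\theta=\theta_a$ and define
$$g_\pm(\omega)=g_n(Y)\,e^{-\theta(S_T-aT)}\,\frac{\varphi(Y_0)}{\varphi(Y_T)}\,1\{S_T\ge aT\mp\Delta\}.$$
These functions are bounded, and $e^{-TI(a)}Wg_\pm=g_n1\{S_T\ge aT\mp\Delta\}$. By Lemma 1.2, $\mathbb E_\theta(g_+-g_-)\le C\Delta^\alpha\le n^{-c}$. Sandwiching with (4) and applying Proposition 1.1 gives
$$\mathbb E\big|\hat{\mathbb E}[g_n;\hat S\ge aT,\Omega_0]-\mathbb E_0[g_n;S_T\ge aT]\big|\le n^{-c}e^{-TI(a)}.\tag{12}$$

For $\theta'>0$, let $W_{\theta'}$ be the weight with parameter $\theta'$. Unless the exploration halts,
$$1\{\hat S\ge aT\}\le Ce^{-T(\theta'a-\Lambda(\theta'))}W_{\theta'}.\tag{13}$$
For KNNR°, and for KNNR with $a<a_w$, take $\theta'=\theta_a$. In the remaining case, $a\ge a_w$ and $I(a)-J(a)<\gamma$, so we can take $\theta'<\theta_w$ close to $\theta_w$. In all cases there is $\delta>0$ with
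$$T\big(I(a)-\theta'a+\Lambda(\theta')\big)\le(1-2\delta)\log N.$$
Proposition 2 and (13) now give
$$\mathbb E\big[1_{\mathcal G'}\hat{\mathbb P}(\hat S\ge aT,\ A\ge1)\big]\le CN^{-\delta}e^{-TI(a)}.\tag{14}$$
By Lemma 1.3, $e^{-TI(a)}\le n^{o(1)}\pi_T(a)$. The claim follows from (12), (14) and Markov's inequality. ∎

### 5.5 Failure beyond the thresholds

In this subsection $\gamma<\infty$, so every factor $n^{o(1)}$ is $e^{o(T)}$.

*Proof of Theorem 1.2.* Choose $\delta>0$ with $I(a)>H+\gamma+\delta$. Let $\mathcal K$ be the set of rank sequences with $\prod_sw_{\kappa_s}\ge e^{-T(H+\delta)}$. Then $|\mathcal K|\le e^{T(H+\delta)}$, and Hoeffding's inequality gives $\hat{\mathbb P}(\kappa\notin\mathcal K)\le e^{-cT}$.

Apply Lemma 2.3 with $\Gamma=1$ to each fixed rank sequence, and use (13) with $\theta'=\theta_a$. This gives
$$\mathbb E\big[1_{\mathcal G}\hat{\mathbb P}(\hat S\ge aT,\ \kappa\notin\mathcal K)\big]\le Ce^{-cT}e^{-TI(a)}=o(\pi_T(a)).$$

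On $\mathcal G$, the transitions of a path with $Y_0\in\mathcal X^\circ$ are specified by three items: a center $x_j$, the position of $v_0$ among the at most $M$ transitions in $B(q(x_j),2\rho)$, and the later ranks. Explore one such specification, using $x_j$ in place of $Y_0$. By Lemma 2.3 and (13), the probability that $\mathcal G$ holds and this path has return at least $aT$ is at most $Ce^{-TI(a)}$.

The union over specifications with ranks in $\mathcal K$ has probability at most $CNM|\mathcal K|e^{-TI(a)}\to0$. This proves the first claim. Taking the union over all $K^T$ rank sequences proves the second. ∎

*Proof of Theorem 2.2.* We construct paths that spend a fraction $\sigma$ of the time in a loop, and then continue with average reward near $a_w$.

Here $a>a_w$. Let $\sigma_0\in(0,1)$ solve $\sigma_0r_*+(1-\sigma_0)a_w=a$. By (1) and (2), $J(a)=\sigma_0H_\infty+(1-\sigma_0)I(a_w)$. We can therefore fix $\sigma\in(\sigma_0,1)$ and $\delta>0$ with
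$$\sigma(r_*-3\delta)+(1-\sigma)(a_w-\delta)>a,\tag{15}$$
$$E:=\sigma(H_\infty+\delta)+(1-\sigma)(I(a_w)+\delta)<I(a)-\gamma.\tag{16}$$

Choose an open ball $O$ on which $f>\operatorname{ess\,sup}f-\delta$, with closure inside one Lipschitz piece of $u$. Let $C_u$ be the Lipschitz constant of $q$ on that piece. If $d_2>0$, put $L=1$. If $d_2=0$, fix $L\ge2$ with $w_1^{L-1}w_2\ge e^{-L(H_\infty+\delta)}$. Let $T_0$ be the least integer with $T_0\ge\sigma T$ and $T_0\equiv1\pmod L$. Finally, put $h=(c_0'/(nT))^{1/d}=o(\rho)$, where $c_0'>0$ is a small constant.

*Existence of a loop.* For $t<T-L$, write $x=X_{i,t+1}$ and $y=X_{i,t+L}$. Call $(i,t)$ a *loop* if the following hold.

1. The states $X_{i,t},\dots,X_{i,t+L}$ lie in $O$, and $\epsilon_{i,s}>\operatorname{ess\,sup}\epsilon-\delta$ for $t\le s<t+L$. If $d_2=0$, also $U_{i,s}=u(X_{i,s})$ for $t<s\le t+L$.
2. $|Z_{i,t}-q(y)|\le h$.
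3. If $d_2>0$, then $(i,t)$ is the only transition of episode $i$ within $\rho$ of $q(x)=q(y)$. If $d_2=0$, the only ones are $(i,t+1)$ for $q(x)$, and $(i,t)$ and $(i,t+L)$ for $q(y)$.

Any fixed number of locations in an episode have joint density bounded above and below. So conditions 1 and 2 hold with probability of order $h^d$. Given these, condition 3 fails with probability $O(T\rho^{d_1}+\rho^{d_2}1_{d_2>0})=o(1)$.

Call a loop *good* if two further conditions hold.

4. No transition of another episode lies within $(2C_u+2)h$ of $q(y)$.
5. The other $n-1$ episodes satisfy the conclusion of Proposition 1.2 with $\theta=\theta_w$, start $x$, horizon $T'=T-T_0$, and $\Phi=\{X_{i,s}:s<T\}$.

Proposition 1.2 applies because $I(a_w)<H$, and its proof is unchanged for $n-1$ episodes with the same $\rho$. Given episode $i$, condition 5 has probability at least $c_1$. Condition 4 fails with probability at most $CnTh^d=Cc_0'$, which is at most $c_1/2$ if $c_0'$ is small. The expected number of good loops is therefore at least $c>0$.

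Two distinct indices both satisfy condition 2 with probability at most $Ch^{2d}$. For different episodes this follows from independence. Within an episode, first integrate out the earlier location, which does not occur in the later condition. So the number of good loops has bounded second moment. By Cauchy–Schwarz, a good loop exists with probability bounded away from zero.

*Contribution of a good loop.* The initial state falls in $B(y,h)$ with probability at least $ch^{d_1}$. By conditions 2–4, the transition $(i,t)$ then has rank at most two.

The path can now circle through $(i,t),\dots,(i,t+L-1)$. If $d_2>0$, every further step uses rank one. If $d_2=0$, each turn uses rank one $L-1$ times and rank two once. So with probability at least $ch^{d_1}e^{-T_0(H_\infty+\delta)}$, the path circles for $T_0$ steps, earns at least $r_*-3\delta$ per step, and arrives at $x$.

At $q(x)$, rank one belongs to episode $i$. By conditions 3 and 5, rank two is the nearest transition from the other episodes. The later queries of the paths in condition 5 are farther than $\rho$ from episode $i$. Those paths are thus available in the full data set, with the first rank changed from one to two and all other ranks unchanged.

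By (15), the combined paths have return at least $aT$. Hence
$$\hat\pi_T(a)\ge c\,h^{d_1}e^{-TE}=e^{-T(\gamma+E+o(1))}.$$
The theorem follows from (16) and Lemma 1.3. ∎

### 5.6 Proofs of the corollaries

*Proof of Corollary 1.* By Theorem 1 and Lemma 1.3, $T^{-1}\log\hat\pi_T(a)\to-I(a)$ in probability for $\Lambda'(0)<a<a_c$. For $a>a_c$, we have $\hat\pi_T(a)=0$ with probability tending to one. This gives the first claim.

For the second, take a finite grid $\Lambda'(0)<a_0<\dots<a_{k-1}<a_c<a_k$. With probability tending to one,
$$\max_{j<k}e^{\theta a_jT}\hat\pi_T(a_j)\le\hat{\mathbb E}e^{\theta\hat S}\le e^{\theta a_0T}+\sum_{j<k}e^{\theta a_{j+1}T}\hat\pi_T(a_j).$$
Refining the grid gives the limit $\max_{\Lambda'(0)\le a\le a_c}(\theta a-I(a))$, which is the stated expression. ∎

*Proof of Corollary 2.* We still have $M=n^{o(1)}$ and $\rho=n^{-1/d+o(1)}$, so (3), Lemma 2 and Lemma 3 are unchanged. Since $D_j\le C$, we have $L(s,t)\le0$ for large $n$. Proposition 1.1 therefore holds for every $\theta$, with no truncation.

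In (11), $((K+1)T)^{1/\ell_0}=K^{o(1)}$ and $w_1=1/K$, so the bracket tends to zero. Proposition 2 then holds for every $\theta$, with $B=CKT=n^{o(1)}$. The proof in Section 5.4 applies with $\theta'=\theta_a$. ∎

## 6 Conclusion

For upper tails of the return, $K$-nearest neighbor resampling without reuse reaches as far as $NK^T$ independent rollouts. Allowing reuse shortens this range, and replaces an estimate of zero by a risk of gross overestimation. For a given $K$, uniform weights and no reuse give the widest range among the schemes considered here.

Several questions remain open. We have not treated equality in the threshold conditions, or horizons that grow polynomially in $n$. The bounds on the densities exclude deterministic dynamics and unbounded state spaces, where loops may behave differently. Finally, the thresholds are properties of resampling with fixed $K$. As Corollary 2 shows, they are not limits on what the data can reveal.

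## Appendix A: Proof of Lemma 1

We use two classical results [10, 15].

- Consider an operator on bounded measurable functions whose kernel, relative to a probability measure, is bounded above and away from zero. It has a simple dominant eigenvalue, with an eigenfunction bounded above and away from zero. Under exponential tilting by a bounded function, the logarithm of this eigenvalue is analytic. Its first two derivatives are the stationary mean and the asymptotic variance of that function along the tilted chain.
- For a Markov chain with such a kernel, sums of $T$ values of a bounded function with positive asymptotic variance obey the central limit theorem. The Kolmogorov error is at most $C/\sqrt T$, uniformly in the initial state.

Apply the first result to the operator
$$\phi\mapsto\mathbb E\big[e^{\theta(f(x)+\epsilon)}\big]\int p(y\mid q(x))\,\phi(y)\,dy.$$
Its dominant eigenvalue is $e^{\Lambda(\theta)}$, and its eigenfunction is the required $\varphi$. Under $\mathbb P_\theta$, the pairs $(Y_s,\epsilon_s)$ form a Markov chain. Its transition density relative to $dy\otimes\mathrm{law}(\epsilon)$ is bounded above and away from zero.

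Given the even-indexed pairs, the odd-indexed rewards are independent, with variances bounded below. Hence $\Lambda''>0$. The density bounds also give
$$\big|\Lambda(\theta)-\log\mathbb Ee^{\theta(f(X)+\epsilon)}\big|\le\log C_0.$$
Since $f(X)+\epsilon$ has no atom at $r_*$, it follows that $\Lambda(\theta)/\theta\to r_*$ and $\theta r_*-\Lambda(\theta)\to\infty$. Strict convexity and $I(a)=\sup_\theta(\theta a-\Lambda(\theta))$ give the rest of part 1.

The law of large numbers in part 2 follows from the second result. Given all later pairs, $(Y_0,\epsilon_0)$ has bounded density under $\mathbb P_\theta$. Assumption 1.2 then gives the bound $C\Delta^\alpha$.

Finally, with $\theta=\theta_a$,
$$\pi_T(a)=e^{-TI(a)}\,\mathbb E_\theta\Big[e^{-\theta(S_T-aT)}\frac{\varphi(Y_0)}{\varphi(Y_T)};\ S_T\ge aT\Big].$$
The integrand is bounded, which gives the upper bound in part 3. By the second result, $\mathbb P_\theta(0\le S_T-aT\le C_3)\ge c/\sqrt T$ for a sufficiently large constant $C_3$. This gives the lower bound. ∎
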